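# Taylor extrapolation in the multiscale bootstrap diverges almost everywhere unless the region is a half-space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscale bootstrap corrects a bootstrap probability by extrapolating a normalized $z$-value, as a function of the resampling variance $\sigma^2$, to $\sigma^2=-1$. We ask how far this correction can be improved by increasing the number $k$ of Taylor terms, in the multivariate normal model with exact bootstrap probabilities. For every region other than a half-space, the $z$-value is singular at $\sigma^2=0$ for almost every observation, and the extrapolated values are unbounded. Consider next a nearly flat boundary $v=-\lambda h(u)$, where $h$ is bounded and has a nonzero gradient at some point. Some order $k=O(\log^2(1/\lambda))$ then makes both the selective and the non-selective $p$-value concentrate on $\{0,1\}$ as $\lambda\to0$. This bound is sharp: for band-limited boundaries, the bias at each significance level is $O(\lambda^2+\lambda2^{-k})$ uniformly in $k\le c\log^2(1/\lambda)$. We also show that the limit $k\to\infty$ in the theory of Terada and Shimodaira (2017) cannot be taken before $\lambda\to0$.

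## 1. Introduction

Confidence in a cluster or a phylogenetic tree is often reported as the frequency with which it reappears in bootstrap replicates (Felsenstein, 1985). Efron and Tibshirani (1998) studied this practice as the *problem of regions*, in which one tests whether a normal mean lies in a given set. The bootstrap probability is a biased $p$-value when the boundary of the set is curved.

The *multiscale bootstrap* (Shimodaira, 2002, 2004) reduces this bias without using a description of the set. It varies the variance $\sigma^2$ of the replicates and extrapolates a transformed bootstrap probability to $\sigma^2=-1$. Shimodaira (2008) carried out the extrapolation by a Taylor polynomial with $k$ terms. Terada and Shimodaira (2017), referred to as TS below, extended the method to selective inference.

For boundaries of small magnitude $\lambda$, Corollary 5.5 of TS states that the selective rejection probability tends to $\alpha+O(\lambda^2)$ as $k\to\infty$. The proof treats the term that is linear in $\lambda$. One obstruction is already visible in that term, and is discussed by Shimodaira (2008) and TS: for a cone, the value at $\sigma^2=-1$ does not exist, in line with the nonexistence of unbiased tests (Lehmann, 1952). For a polynomial or band-limited boundary, however, the linear term is an entire function of $\sigma^2$, and nothing in it limits $k$. Later work gives expansions of fixed order (Shimodaira, 2014; Terada and Shimodaira, 2019). To our knowledge, the behavior of the exact extrapolation for growing $k$ has not been determined.

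In this paper we prove that smoothness never rescues the extrapolation. Unless the region is a half-space, for which no correction is needed, the series diverges at almost every observation. We then determine how long the failure can be postponed for bounded nearly flat surfaces with a nonzero gradient somewhere. The largest possible order of the first failure is $\log^2(1/\lambda)$.

Harm from repeated bias correction is known in estimation (Doss and Sethuraman, 1989; Jiao, Han and Weissman, 2017). Analyticity of the heat flow at time zero has been studied since Kowalevsky (1875), and Dong and Zhang (2020) give a criterion for it. That criterion concerns the linear term above and admits many surfaces, whereas our obstruction is nonlinear. The normal quantile transform of a diffusion is a standard tool in Gaussian geometry (Bakry and Ledoux, 1996; Borell, 2003). The product of curvature factors in our proof also drives the rigidity theorem of Magnanini and Sakaguchi (2002) for stationary isothermic surfaces. Our continuation arguments follow the classical method of Hartogs.

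Section 2 describes the setting, and Section 3 works out an example. Section 4 treats arbitrary regions. Section 5 gives the matching bounds for nearly flat surfaces. Technical proofs are collected in the Supplementary Material.

## 2. Computing $p$-values by Taylor extrapolation

### 2.1. Problem setting

Let $d=m+1$ and $Y\sim N_d(\mu,I_d)$. We write $y=(u,v)$ and $Y=(U,V)$, with $u\in\mathbb R^m$ and $v\in\mathbb R$. A *region* is a Borel set such that both it and its complement have positive measure. A set that differs from a half-space by a null set is counted as a half-space. The hypothesis $\mu\in H$ is tested when $Y$ falls in the selective region $S$.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail probability. With $\tau=\sigma^2>0$, the bootstrap probability and the normalized bootstrap $z$-value are
$$
a(y,\tau)=\int_H(2\pi\tau)^{-d/2}e^{-(x-y)\cdot(x-y)/(2\tau)}dx,\qquad
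\psi(y,\tau)=\sqrt\tau\,\bar\Phi^{-1}(a(y,\tau)).
$$
The dot product is bilinear, also for complex vectors. Thus $a$ is holomorphic on $\mathbb C^d\times\{\operatorname{Re}\tau>0\}$, and $\psi$ is real analytic on $\mathbb R^d\times(0,\infty)$.

Expand $\psi(y,\tau)=\sum_j b_j(y)(1-\tau)^j$ at $\tau=1$. Let $b'_j$ be the corresponding coefficients for the region $S^c$. The extrapolations to $\tau=-1$ and $\tau=0$ are
$$
z_k=\sum_{j<k}2^jb_j,\qquad w_k=\sum_{j<k}b'_j .
$$
The non-selective and selective $p$-values are
$$
p_{\mathrm{AU},k}=\bar\Phi(z_k),\qquad
p_{\mathrm{SI},k}=\min\Bigl\{1,\frac{\bar\Phi(z_k)}{\bar\Phi(z_k-w_k)}\Bigr\}.
$$
The second is the $p$-value in Section 5.4 of TS, with their suggested expansion point $\sigma^2=1$. When $S=H^c$, we have $b'_j=b_j$.

### 2.2. Degenerate $p$-values

We write $p_k$ for either $p$-value. The symbol $P_\mu$ denotes probability conditional on $Y\in S$ for $p_{\mathrm{SI},k}$, and unconditional probability for $p_{\mathrm{AU},k}$. Put
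$$
\operatorname{Bias}(p_k\mid\mu)=\sup_{0<\alpha<1}\bigl|P_\mu(p_k<\alpha)-\alpha\bigr|.
$$
This should be small for $\mu\in\partial H$. Comparing the levels $\delta$ and $1-\delta$ gives
$$
\operatorname{Bias}(p_k\mid\mu)\ge\tfrac12-\delta-\tfrac12P_\mu(\delta\le p_k\le1-\delta).\tag{1}
$$
A family of $p$-values is *degenerate* if the last probability tends to zero for every $\delta\in(0,1/2)$. Its bias is then at least $1/2-o(1)$. We detect degeneracy through
$$
D_k=\min(|z_k|,|z_kw_k|).
$$

**Lemma 2.1.** *For every $\delta\in(0,1/2)$ there is $M$ such that $D_k>M$ implies $p_k\notin[\delta,1-\delta]$. If also $w_k>0$, then $p_k<\delta$ exactly when $z_k>0$.*

*Proof.* Take $M\ge1$. If $z_k<-M$, both $p$-values exceed $1-\bar\Phi(M)$. If $z_k>M$, then $p_{\mathrm{AU},k}<\bar\Phi(M)$, and $p_{\mathrm{SI},k}=1$ for $w_k\le0$. For $w_k>0$, the bound $\phi(x)/\bar\Phi(x)\ge\max(x,0)$ gives $-\log p_{\mathrm{SI},k}\ge z_k\min(z_k,w_k)/2\ge M/2$. ∎

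### 2.3. Preview of the theory

The reason for divergence can be described informally as follows. For a smooth boundary, $\psi=t+\gamma\tau+\cdots$, where $t$ is the signed distance and $\gamma$ reduces to the mean curvature on $\partial H$. Along a normal line, $e^{-2t\gamma}$ equals $\prod_i(1+t\kappa_i)^{-1}$, where the $\kappa_i$ are the principal curvatures. It therefore has a pole at each center of curvature.

If $\psi$ were analytic at $\tau=0$, we could multiply the gradients of the bootstrap probability at $\tau$ and $-\tau$. Their Gaussian factors would cancel, and the product would exhibit $e^{-2t\gamma}$ as an entire function of $y$. Hence there can be no center of curvature.

## 3. An illustrative example

Throughout the paper, $L=\log(1/\lambda)$. Consider the wedge
$$
H=\{(u,v)\in\mathbb R^2\mid v\le-\lambda h(u)\},\qquad h(u)=\pm|u|,\qquad S=H^c.
$$
The nonsmooth examples of TS have this form with $\lambda=1/\sqrt3$.

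**Proposition 3.1.** *Let $\lambda\to0$, let $1\le k=O(L)$, and let $\mu$ stay bounded. Put $\Lambda=\lambda2^kk^{-3/2}$ and fix $\alpha\in(0,1)$.*

*(i) If $\Lambda\to0$ and $\mu\in\partial H$, then $P_\mu(p_k<\alpha)\to\alpha$.*

*(ii) If $\Lambda\to\infty$, then $P_\mu(p_k<\alpha)\to1/2$, whether or not $\mu\in H$.*

*Proof.* See Section B. ∎

Shortly after $k=\log_2(1/\lambda)$, the test thus behaves like a fair coin. This failure comes from the term linear in $\lambda$, so one might expect to avoid it by smoothing the vertex. The next two sections show that smoothing can only delay the failure.

## 4. Theory for arbitrary regions

### 4.1. The singularity at zero variance

Call $y$ *regular* if $\psi(y,\cdot)$ agrees on some interval $(0,\epsilon)$ with a function analytic at $\tau=0$. For a half-space, $\psi$ is the signed distance and every point is regular.

**Lemma 4.1.** *Suppose that the regular points do not form a null set. Then there are an open polydisc $\Omega\subset\mathbb C^d$ with real center and $\epsilon>0$ with the following properties.*

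*(i) $\psi$ extends holomorphically to $\Omega\times\{|\tau|<\epsilon\}$.*

*(ii) $G=e^{-\psi^2/(2\tau)}\nabla\psi$ extends holomorphically to $\mathbb C^d\times\{0<|\tau|<\epsilon\}$. The extension equals $-\sqrt{2\pi\tau}\,\nabla a$ on $\mathbb R^d\times(0,\epsilon)$.*

*Proof.* See Section C.1. ∎

The following theorem needs no regularity of $\partial H$.

**Theorem 4.2.** *If a region $H\subset\mathbb R^d$ is not a half-space, then its regular points form a null set.*

*Proof.* Suppose that the regular points do not form a null set, and apply Lemma 4.1. Write $\psi=t(y)+\gamma(y)\tau+O(\tau^2)$ on $\Omega$. The heat equation $\partial_\tau a=\Delta a/2$ is equivalent to
$$
2\tau\,\partial_\tau\psi=\tau\Delta\psi+\psi(1-\nabla\psi\cdot\nabla\psi).\tag{2}
$$
Its constant term is $t(1-\nabla t\cdot\nabla t)=0$. If $t\equiv0$, then $a\to1/2$ on $\Omega\cap\mathbb R^d$ as $\tau\downarrow0$. This is impossible, because $a\to1_H$ almost everywhere. The first two coefficients of (2) therefore give
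$$
\nabla t\cdot\nabla t=1,\qquad 2\nabla t\cdot\nabla(t\gamma)=\Delta t.\tag{3}
$$

We next show that $A=e^{-2t\gamma}$ is entire. For $y\in\Omega$,
$$
G(y,\tau)\cdot G(y,-\tau)
=\exp\Bigl\{-\frac{\psi(y,\tau)^2-\psi(y,-\tau)^2}{2\tau}\Bigr\}\nabla\psi(y,\tau)\cdot\nabla\psi(y,-\tau).
$$
The right side is holomorphic at $\tau=0$, with value $A(y)$. Hence
$$
A(y)=\frac1{2\pi i}\oint_{|\tau|=\epsilon/2}G(y,\tau)\cdot G(y,-\tau)\frac{d\tau}\tau,
$$
and this integral is an entire function of $y$ by Lemma 4.1(ii).

Fix a real $y\in\Omega$. Put $\nu=\nabla t(y)$ and $W(r)=\nabla^2t(y+r\nu)$. Differentiating the first equation of (3) once shows that $\nabla t(y+r\nu)=\nu$ for small $r$. Differentiating it twice gives $W'=-W^2$. Thus $W(r)=W(0)\{I+rW(0)\}^{-1}$, and
$$
\Delta t(y+r\nu)=\frac d{dr}\log\det\{I+rW(0)\}.
$$
The second equation of (3) now integrates to
$$
A(y+r\nu)\det\{I+rW(0)\}=A(y)>0.
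$$
Both sides are entire in $r$, so the determinant has no zero. Since $W(0)$ is real and symmetric, it vanishes. Therefore $t$ is an affine function with unit gradient, which we extend to $\mathbb C^d$.

Finally, consider the Laurent expansion of $e^{t(y)^2/(2\tau)}G(y,\tau)$ in $\tau$. Its coefficients are entire in $y$. Those of negative index vanish on $\Omega$, and hence everywhere. Consequently
$$
\|\nabla a(y,\tau)\|\le C\tau^{-1/2}e^{-t(y)^2/(2\tau)}
$$
for small $\tau>0$, locally uniformly in $y\in\mathbb R^d$. Letting $\tau\downarrow0$ shows that the distributional gradient of $1_H$ vanishes off the hyperplane $\{t=0\}$. So $1_H$ is almost everywhere constant on each side, and $H$ is a half-space. ∎

### 4.2. Divergence of the $p$-values

**Corollary 4.3.** *Let $H$ be a region other than a half-space. For almost every $y$, the Taylor series of $\psi(y,\cdot)$ at each $\tau_0>0$ has radius of convergence at most $\tau_0$, and*
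$$
\limsup_{k\to\infty}|z_k(y)|^{1/k}\ge2.
$$
*If $H$ is closed and $S=H^c$, then also $\limsup_kD_k(y)^{1/k}\ge2$ for almost every $y\in S$. For these $y$, both sequences of $p$-values have $0$ or $1$ as a limit point.*

*Proof.* A radius larger than $\tau_0$ would make $y$ regular. Thus $\limsup|b_k|^{1/k}\ge1$, and the claim for $z_k$ follows from $z_{k+1}-z_k=2^kb_k$. The claim for $D_k$ is proved in Section C.2. Lemma 2.1 gives the last statement. ∎

The bad orders in Corollary 4.3 may depend on $y$. Near a half-space they can be chosen simultaneously for most observations, which gives a statement about rejection probabilities.

**Theorem 4.4.** *Let $H_n$ be closed regions, none of them a half-space, with $1_{H_n}\to1_{\{v\le0\}}$ almost everywhere. Let $S_n=H_n^c$, and let $\mu_n$ be bounded. Then the $p$-values for $(H_n,S_n)$ satisfy*
$$
\lim_{n\to\infty}\liminf_{k\to\infty}P_{\mu_n}(\delta\le p_k\le1-\delta)=0\qquad(0<\delta<1/2).
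$$
*Consequently, $\liminf_n\limsup_k\operatorname{Bias}(p_k\mid\mu_n)\ge1/2$.*

*Proof.* See Section C.3. ∎

The theorem covers both asymptotic theories of TS. One may magnify a closed region other than a half-space by $\sqrt n$ about a smooth boundary point. One may also let $\lambda\to0$ in $\{v\le-\lambda h(u)\}$, for any continuous $h$ that is not affine.

In the latter case, with $S=H^c$, the statement that the rejection probability tends to $\alpha+O(\lambda^2)$ as $k\to\infty$ cannot hold at two different levels. For $p_{\mathrm{SI},k}$, Corollary 5.5 of TS must therefore be read as a statement about the term linear in $\lambda$.

## 5. Asymptotic theory for nearly flat surfaces

Fix $m\ge1$, $v_s\in\mathbb R$, and Borel functions $h,s:\mathbb R^m\to[-1,1]$. Let
$$
H=\{v\le-\lambda h(u)\},\qquad S=\{v>v_s-\lambda s(u)\}.\tag{4}
$$
In this section $S$ need not equal $H^c$.

### 5.1. An upper bound on the order of the first failure

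The following lemma is a quantitative counterpart of Theorem 4.2. Its assumption holds for every nonconstant Lipschitz function $h$.

**Lemma 5.1.** *Suppose that $h$ is differentiable at $u_0$ and $\nabla h(u_0)\ne0$. There is an absolute constant $C_0$ such that, for all sufficiently small $\lambda$, some $1\le k\le C_0L^2/\|\nabla h(u_0)\|^2$ satisfies*
$$
\sup_{v\in\mathbb C,\ |v|\le1}|b_k(u_0,v)|>(3/4)^k.
$$

*Proof.* See Section D.1. ∎

The idea is that $\psi$, as a function of $v$, determines the Gaussian average of every polynomial in $h$. Extracting a polynomial of degree $j$ costs a factor $e^{O(jL)}$. A Chebyshev polynomial in $h$ oscillates at frequency of order $j$, and continuing its average to negative variance costs $e^{cj^2}$. The second cost exceeds the first once $j$ is a large multiple of $L$.

**Theorem 5.2.** *Under (4) and the assumption of Lemma 5.1, there are orders*
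$$
k(\lambda)\le1+\frac{C_0}{\|\nabla h(u_0)\|^2}\log^2(1/\lambda)
$$
*such that $p_{\mathrm{SI},k(\lambda)}$ and $p_{\mathrm{AU},k(\lambda)}$ are degenerate as $\lambda\to0$, uniformly for $\mu$ in bounded sets.*

*Proof.* See Section D.2. ∎

### 5.2. Band-limited surfaces attain the bound

Call a function *band-limited* if it is the Fourier transform of a finite complex measure with compact support. An example is $\prod_i(\sin u_i/u_i)^2$, which also meets the integrability conditions of TS.

**Theorem 5.3.** *Let $h$ and $s$ in (4) be band-limited. There is $c>0$ such that, for each $\alpha\in(0,1)$,*
$$
P_\mu(p_k<\alpha)=\alpha+O(\lambda^2+\lambda2^{-k})
$$
*as $\lambda\to0$, uniformly in $\mu\in\partial H$ and $1\le k\le c\log^2(1/\lambda)$.*

*Proof.* See Section D.3. ∎

For these surfaces, the error $O(\lambda^2)$ is actually attained when $\log_2(1/\lambda)\le k\le cL^2$. To summarize, fix $\theta\in\mathbb R^m$. Let $k^*(\lambda)$ be the smallest $k$ for which the bias at $\mu=(\theta,-\lambda h(\theta))$ is at least $1/4$.

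**Corollary 5.4.** *Under the assumptions of Theorem 5.2, $k^*(\lambda)=O(L^2)$. If $h$ and $s$ are band-limited and $h$ is nonconstant, then $k^*(\lambda)\asymp L^2$. For the wedge of Section 3, $k^*(\lambda)\sim L/\log2$.*

*Proof.* Combine (1), Theorems 5.2 and 5.3, and Proposition 3.1. For the lower bounds on $k^*$, recall that pointwise convergence of distribution functions to a continuous one is uniform. ∎

## 6. Concluding Remarks

The number of Taylor terms acts as a regularization parameter, even for entire boundary surfaces. Section D.3 shows that, for band-limited $h$, every coefficient of $\psi$ in powers of $\lambda$ is entire in $\sigma^2$. No expansion of fixed order in $\lambda$ can therefore reveal the divergence.

Our results concern Taylor polynomials of the exact function $\psi$. They leave intact the theory for fixed $k$, including the choices $k=2,3$ used in practice. They do not cover fitted parametric models or the iterated bootstrap.

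Theorem 5.2 produces one bad order, and Theorem 4.4 produces infinitely many. We have not shown that all large orders are bad. The order of the first failure under the large sample scaling also remains open.

# Supplementary Material

## A. Preliminary

### A.1. Two interpolation inequalities

We use the *two-constants theorem* (Ransford, 1995, Section 4.3) in the following form. Let $O\subset\mathbb C$ be a domain, $K_0\subset O$ a closed disc or segment, and $K_1\subset O$ compact. There is $\omega\in(0,1]$ such that every bounded holomorphic $g$ on $O$ satisfies
$$
\sup_{K_1}|g|\le\bigl(\sup_{K_0}|g|\bigr)^\omega\bigl(\sup_O|g|\bigr)^{1-\omega}.
$$

Let $Q_\rho=[-\rho,\rho]^d$, and let $\mathbb D_\rho\subset\mathbb C^d$ be the closed polydisc of radius $\rho$ about the origin.

**Lemma A.1.** *For $\eta\in(0,1)$ and $\beta>1$ there is $\kappa=\kappa(d,\eta,\beta)\ge2$ with the following property. Let $k\ge1$ and $\rho>0$, and let $F$ be holomorphic near $\mathbb D_{\kappa\rho}$ with $|F|\le\beta^k$ on $\mathbb D_{\kappa\rho}$. If $|F|\le M$ on a set $E\subset Q_\rho$ with $|E|\ge\eta|Q_\rho|$, then*
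$$
\sup_{\mathbb D_\rho}|F|\le(5/4)^k(M+4).
$$

*Proof.* By scaling, take $\rho=1$. The Remez inequality of Brudnyi and Ganzburg (1973) gives
$$
\sup_{Q_1}|q|\le(4d/\eta)^N\sup_E|q|
$$
for real polynomials of degree at most $N$. It extends to complex polynomials by considering $\operatorname{Re}(e^{i\theta}q)$. Bernstein's growth inequality, applied in each variable, gives $\sup_{\mathbb D_1}|q|\le3^{dN}\sup_{Q_1}|q|$.

Choose $\epsilon>0$ with $(3^d4d/\eta)^\epsilon=5/4$, and then $\kappa\ge2$ with $\kappa^\epsilon\ge\beta$. Let $q$ be the Taylor polynomial of $F$ of degree $\lfloor\epsilon k\rfloor$. Cauchy's estimate on complex lines gives $|F-q|\le2\beta^k\kappa^{-\epsilon k}\le2$ on $\mathbb D_1$. Hence $|F|\le(5/4)^k(M+2)+2$ there. ∎

### A.2. A representation of the normalized $z$-value

For $v\in\mathbb C$ and $\tau\ne0$, put
$$
\Theta(x)=\int_0^xe^{-(vr+r^2/2)/\tau}dr,\qquad x_0=\frac{\min(1,|\tau|)}{4(1+|v|)}.
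$$
On $|x|\le x_0$ we have $|\Theta'-1|\le e^{1/4}-1<1/2$. Thus $\Theta$ is injective there, and $|x|/2\le|\Theta(x)|\le2|x|$. By Rouché's theorem, its inverse is defined on $|x|<x_0/2$. The inverse is jointly holomorphic in $(x,v,\tau)$ and is real for real arguments.

With $\sigma=\sqrt\tau$, we have $\bar\Phi((v+x)/\sigma)=\bar\Phi(v/\sigma)-\sigma^{-1}\phi(v/\sigma)\Theta(x)$. Therefore
$$
\psi=v+\Theta^{-1}(\Xi),\qquad
\Xi=\frac{\sigma\{\bar\Phi(v/\sigma)-a(y,\tau)\}}{\phi(v/\sigma)},\tag{A.1}
$$
whenever $|\Xi|<x_0/2$. For complex arguments this formula provides the holomorphic extension of $\psi$.

Let $E_\tau g(u)$ denote the convolution of $g$ with the $N_m(0,\tau I_m)$ density. For complex $u$ and $\operatorname{Re}\tau>0$, completing the square shows that the kernel has $L^1$ norm
$$
N(u,\tau)=\Bigl(\frac{|\tau|}{\operatorname{Re}\tau}\Bigr)^{m/2}\exp\Bigl(\frac{\|\operatorname{Im}u\|^2}{2\operatorname{Re}\tau}\Bigr).\tag{A.2}
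$$
For $H=\{v\le-\lambda h(u)\}$ we have $\Xi=E_\tau[\Theta(\lambda h)](u)$. If $|h|\le1$, it follows that $\psi$ is holomorphic, also in complex $\lambda$, and
$$
|\psi-v|\le4N|\lambda|\qquad\text{whenever }8N|\lambda|\le x_0.\tag{A.3}
$$

## B. Proof of Proposition 3.1

Let $y$ range over a bounded real set, and let $|\tau-1|\le r<1$. Since $\operatorname{Re}(1/\tau)>0$, we have $|\Theta(x)-x|\le Cx^2e^{C|x|}$ for real $x$. Hence (A.1) gives
$$
\psi=v+\lambda E_\tau h(u)+O(\lambda^2).
$$
Since $k=O(L)$, we can fix $r$ so close to $1$ that $r^{-k}\le\lambda^{-1/2}$. Write $E_\tau h=\sum_j\beta_j(1-\tau)^j$. Cauchy's estimate gives
$$
w_k=v+o(1),\qquad z_k=v+\lambda\sum_{j<k}2^j\beta_j(u)+O(\lambda^{3/2}2^k).
$$
The last error is $o(\Lambda)$.

The asymptotic formula for Hermite polynomials (Szegő, 1975, Section 8.22) states that, uniformly for bounded $u$,
$$
\phi^{(2n)}(u)=(-1)^n(2n-1)!!\,(2\pi)^{-1/2}e^{-u^2/4}\{\cos(\sqrt{2n}\,u)+o(1)\}.
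$$
The heat equation and $(E_1h)''=\pm2\phi$ therefore yield, as $j\to\infty$,
$$
\beta_j(u)=\pm\frac{2(-1)^j\phi^{(2j-2)}(u)}{2^jj!}
=\mp\frac{e^{-u^2/4}}{\sqrt2\,\pi j^{3/2}}\{\cos(\sqrt{2j}\,u)+o(1)\}.
$$

In case (i), $z_k=v+O(\Lambda)\to v$. The limiting $p$-values are $\bar\Phi(V)$ and, given $V>0$, $2\bar\Phi(V)$. Both are uniform for $V\sim N(0,1)$.

In case (ii), $k\to\infty$. Summing with the geometric weights $2^{j-k}$ gives
$$
z_k/\Lambda=\mp(\sqrt2\,\pi)^{-1}e^{-u^2/4}\cos(\sqrt{2k}\,u)+o(1).
$$
By Lemma 2.1, the decision is determined by the sign of $\cos(\sqrt{2k}\,U)$ outside an event of vanishing probability. This sign is independent of $V$, and each of its values has limiting probability $1/2$ by the Riemann–Lebesgue lemma. Since $1_S\to1_{\{v>0\}}$ almost everywhere, (ii) follows. ∎

## C. Proofs for arbitrary regions

### C.1. Proof of Lemma 4.1

Let $c_k(y)$ be the Taylor coefficients of $\psi(y,\cdot)$ at $\tau_0$. Every regular point belongs to the closed set
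$$
E=\{y\in\mathbb R^d\mid |c_k(y)|\le M(2\tau_0)^{-k}\text{ for all }k\}
$$
for some positive integers $M$ and $1/\tau_0$. One of these countably many sets has positive measure. Take a density point of it as the origin.

By joint real analyticity, $\psi$ is holomorphic and bounded in a complex neighborhood of $(0,\tau_0)$. Hence there are $r>0$ and $\beta>1$ such that $|(2\tau_0)^kc_k|\le\beta^k$ on $\mathbb D_r$ for all $k\ge1$. Let $\kappa=\kappa(d,1/2,\beta)$, and choose $\rho<r/\kappa$ with $|E\cap Q_\rho|\ge|Q_\rho|/2$. Lemma A.1 gives
$$
\sup_{\mathbb D_\rho}|c_k|\le(M+4)(8\tau_0/5)^{-k}\qquad(k\ge1).
$$
Let $\Omega$ be the interior of $\mathbb D_\rho$. The Taylor series converges locally uniformly on $\Omega\times\{|\tau-\tau_0|<8\tau_0/5\}$. By real analyticity, its sum agrees with $\psi$ for real $y$ and positive $\tau$. This proves (i) with $\epsilon=\tau_0/2$.

For (ii), expand $G(y,\tau)=\sum_\nu g_\nu(\tau)y^\nu$ over multi-indices $\nu$. The coefficients are holomorphic on $0<|\tau|<\epsilon$. Let $O$ be an annulus centered at $0$ and relatively compact in this punctured disc. Cauchy's estimate gives $|g_\nu|\le C(\rho/2)^{-|\nu|}$ on $O$.

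For $\operatorname{Re}\tau>0$, the identity theorem gives $G=-\sqrt{2\pi\tau}\,\nabla a$, which is entire in $y$. On a fixed closed disc in $O\cap\{\operatorname{Re}\tau>0\}$ we therefore have $|g_\nu|\le C_RR^{-|\nu|}$ for every $R$. Apply the two-constants theorem to each component. On any compact subset of $O$,
$$
|g_\nu|\le C'_R\{R^\omega(\rho/2)^{1-\omega}\}^{-|\nu|},
$$
with $\omega>0$ independent of $R$ and $\nu$. Since $R$ and $O$ are arbitrary, the series converges locally uniformly on $\mathbb C^d\times\{0<|\tau|<\epsilon\}$. For $\tau>0$ it is the Taylor series of $-\sqrt{2\pi\tau}\,\nabla a$. ∎

### C.2. Proof of Corollary 4.3

Fix $y\in S$ with $\limsup|z_k|^{1/k}\ge2$. Put $\xi_k=2^{-k}z_k$ and $r_k=w_k-2\xi_k$. Since $b'_k=b_k$,
$$
r_{k+1}=r_k+\xi_k,\qquad r_{k+1}^2=r_k^2+2\xi_kw_k-3\xi_k^2.\tag{C.1}
$$
Suppose that $\limsup D_k^{1/k}<2$. Then $\min(|\xi_k|,|\xi_kw_k|)\le q^{2k}$ for some $q\in(0,1)$ and all large $k$. Whichever term attains the minimum, (C.1) gives $|r_{k+1}|\le|r_k|+2q^k$. Thus $r_k$ is bounded, and so are $\xi_k$ and $w_k$. It follows that $|\xi_kw_k|\le Cq^{2k}$.

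Summing the second identity in (C.1) shows that $r_k^2+3\sum_{j<k}\xi_j^2$ converges. Hence $\xi_k\to0$ and $r_k^2$ converges. As $r_{k+1}-r_k\to0$, the sequence $r_k$ converges, and therefore $w_k$ has a limit $w$. By Abel's theorem, $\psi(y,\tau)\to w$ as $\tau\downarrow0$.

The distance $\delta$ from $y$ to $H$ is positive, and $a(y,\tau)\le P(\chi^2_d\ge\delta^2/\tau)$. This implies $w\ge\delta>0$. But then $|\xi_k|\le C'q^{2k}$, which contradicts $\limsup|\xi_k|^{1/k}\ge1$. ∎

### C.3. Proof of Theorem 4.4

Fix $M>0$, $\rho\ge1$ and $\eta\in(0,1)$, and let $\kappa=\kappa(d,\eta,3)$. By dominated convergence, the bootstrap probability of $H_n$ tends to $\bar\Phi(v/\sqrt\tau)$ uniformly on compact subsets of $\mathbb C^d\times\{\operatorname{Re}\tau>0\}$. By (A.1), for all large $n$ the function $\psi$ is holomorphic with $|\psi-v|\le1$ near $\mathbb D_{\kappa\rho}\times\{|\tau-1|\le9/10\}$. Thus $|b_j|\le C(10/9)^j$ on $\mathbb D_{\kappa\rho}$. Since $2(10/9)^2<3$, both $|z_k|$ and $|z_kw_k|$ are at most $3^k$ there for all large $k$.

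For large $n$, the set $S_n\cap Q_\rho$ has positive measure. By Corollary 4.3, it contains a point at which $D_k\ge(3/2)^k$ for infinitely many $k$. For large such $k$, apply Lemma A.1 to $z_k$ and to $z_kw_k$. Each has modulus at most $M$ on less than a fraction $\eta$ of $Q_\rho$. Hence
$$
\liminf_{k\to\infty}P(D_k(Y)\le M\mid\mu_n)\le P(Y\notin Q_\rho\mid\mu_n)+2\eta|Q_\rho|
$$
for all large $n$. The right side is made arbitrarily small by choosing first $\rho$ and then $\eta$. The selection probabilities stay bounded away from zero, so Lemma 2.1 and (1) complete the proof. ∎

## D. Proofs for nearly flat surfaces

In this section, $\lambda$ is always sufficiently small and $Z\sim N(0,1)$.

### D.1. Proof of Lemma 5.1

Put $\vartheta=\|\nabla h(u_0)\|^2/8$. Let $j$ be the smallest multiple of $4$ with $j\ge100L/\vartheta$, and let $K=\lceil2\vartheta j^2/c_0\rceil$. The absolute constant $c_0>0$ is specified in Step 2. Then $K\le C_0L^2/\|\nabla h(u_0)\|^2$ for an absolute constant $C_0$. We suppress the argument $u_0$ and assume, for a contradiction, that
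$$
|b_k(v)|\le(3/4)^k\qquad(|v|\le1,\ 1\le k\le K).
$$

*Step 1: an approximate continuation of $\psi$.* By (A.3), $|\psi-v|\le C\lambda$ for $|v|\le\lambda^{-1/2}$ and $|\tau-1|\le9/10$. For these $v$ we obtain $|b_0-v|\le C\lambda$, and $|b_k|\le C\lambda(10/9)^k$ for $k\ge1$.

Put $\rho=\lambda^{-1/8}$. For $|v|\le\rho$ and $1\le k\le K$, the three circles theorem gives
$$
|b_k(v)|\le C\lambda^{1/4}\{(3/4)^{3/4}(10/9)^{1/4}\}^k\le C\lambda^{1/4}(5/6)^k.
$$
Consequently $\tilde\psi(v,\tau)=\sum_{k\le K}b_k(v)(1-\tau)^k$ satisfies, for $|v|\le\rho$,
$$
|\tilde\psi-v|\le1\quad(|\tau-1|\le1.1),\qquad
|\tilde\psi-\psi|\le e^{-K/2}\quad(|\tau-1|\le1/2).\tag{D.1}
$$

Let $|x|\le\rho/2$ and $|\tau-1|\le1.1$. By Rouché's theorem, the equation $\tilde\psi(v,\tau)=x$ has exactly one solution $\tilde\zeta(x,\tau)$ in $|v|<\rho$. This solution is holomorphic, is real for real arguments, and satisfies $|\tilde\zeta-x|\le1$.

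For real $\tau>0$, the map $v\mapsto\psi(v,\tau)$ is an increasing bijection of $\mathbb R$ with $|\psi-v|\le\lambda$. Let $\zeta(x,\tau)$ be its inverse. For $\tau\in[1/2,3/2]$, Cauchy's estimate gives $\partial_v\psi\ge1/2$ on $[-3\rho/4,3\rho/4]$. Hence (D.1) implies
$$
|\tilde\zeta(x,\tau)-\zeta(x,\tau)|\le2e^{-K/2}\qquad(-\rho/2\le x\le\rho/2,\ 1/2\le\tau\le3/2).\tag{D.2}
$$

*Step 2: transfer to a polynomial in $h$.* Let $T_j$ be the Chebyshev polynomial of degree $j$, and define
$$
\chi(u)=T_j\Bigl(\frac{h(u)-h(u_0)}2\Bigr),\qquad g(\tau)=E_\tau\chi(u_0)=\sum_kd_k(1-\tau)^k.
$$
We have $|\chi|\le1$, so the series converges for $|\tau-1|<1$. Define also
$$
q(v)=T_j\Bigl(-\frac{v/\lambda+h(u_0)}2\Bigr),\qquad q_\tau(v)=E\,q(v+i\sqrt\tau Z).
$$
Then $q(-\lambda h)=\chi$. The function $q_\tau(v)$ is a polynomial in $(v,\tau)$, and $E\,q_\tau(v+\sqrt\tau Z)=q(v)$. The bound $|T_j(x)|\le(1+2|x|)^j$ and Minkowski's inequality give
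$$
|q_\tau(v)|\le\{2+(|v|+2\sqrt j)/\lambda\}^j\qquad(|\tau|\le4).\tag{D.3}
$$
Put $M=\lambda^{-2j}$. By (D.3), $|q_\tau|\le M$ on $|v|\le\rho$, and hence $|q_\tau'|\le M$ on $|v|\le3\rho/4$.

For real $\tau>0$, let $X=-\lambda h(U^*)+\sqrt\tau Z$, where $U^*\sim N_m(u_0,\tau I_m)$ is independent of $Z$. Then $P(X\ge v)=\bar\Phi(\psi(v,\tau)/\sqrt\tau)$. Thus $X$ has the same law as $\zeta(\sqrt\tau Z,\tau)$, and
$$
g(\tau)=E\,q_\tau(X)=E\,q_\tau\bigl(\zeta(\sqrt\tau Z,\tau)\bigr).
$$
We compare $g$ with
$$
\tilde g(\tau)=E\bigl[q_\tau\bigl(\tilde\zeta(\sqrt\tau Z,\tau)\bigr)1\{|Z|\le\rho/4\}\bigr].
$$
By the symmetry of $Z$, this expression is an even holomorphic function of $\sqrt\tau$. Hence $\tilde g$ is holomorphic on the whole disc $|\tau-1|<1.1$, including $\tau=0$. It is bounded by $M$ there.

For $\tau\in[1/2,3/2]$, (D.3) gives $E\,q_\tau(X)^2\le M^2$. By (D.2) and the Cauchy–Schwarz inequality,
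$$
|g-\tilde g|\le2Me^{-K/2}+M\,P(|Z|>\rho/4)^{1/2}\le3Me^{-K/2},
$$
because $K=O(L^2)$ and $\rho^2=e^{L/4}$. Also $|g-\tilde g|\le3M$ on $|\tau-1|<3/4$, by (A.2). The two-constants theorem for these fixed sets provides an absolute $c_0>0$ such that $|g-\tilde g|\le3Me^{-c_0K}$ on $|\tau-1|\le1/2$. Cauchy's estimate now gives
$$
|d_k|\le M(1.1)^{-k}+3M2^ke^{-c_0K}.
$$
Our choices of $j$ and $K$ ensure that $M\le e^{\vartheta j^2/50}$ and $c_0K\ge2\vartheta j^2$. Therefore
$$
|d_k|\le4e^{-\vartheta j^2/40}\qquad(\vartheta j^2/2\le k\le2\vartheta j^2).\tag{D.4}
$$

*Step 3: these coefficients cannot all be small.* Let $\varphi$ be smooth and supported in $[\vartheta/2,2\vartheta]$, with $\varphi(\vartheta)=1$. By (D.4), $\sum_kd_k\varphi(k/j^2)\to0$ as $\lambda\to0$.

Fourier inversion for $e^x\varphi(x)$ gives $\varphi(x)=\int e^{-(1+i\xi)x}\hat\varphi(\xi)d\xi$ with $\hat\varphi$ rapidly decreasing. Since $\sum_k|d_k|e^{-k/j^2}<\infty$,
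$$
\sum_kd_k\varphi(k/j^2)=\int\hat\varphi(\xi)\,g(\tau_j(\xi))\,d\xi,\qquad
\tau_j(\xi)=1-e^{-(1+i\xi)/j^2}.\tag{D.5}
$$
Here $\operatorname{Re}\tau_j\ge1/(2j^2)$ and $|\tau_j|\le|1+i\xi|/j^2$. Thus (A.2) gives $|g(\tau_j(\xi))|\le(2|1+i\xi|)^{m/2}$.

Because $4$ divides $j$, we have $T_j(x)=\cos(j\arcsin x)$ on $[-1,1]$. Differentiability at $u_0$ therefore gives, for each $x\in\mathbb R^m$,
$$
\chi(u_0+x/j)\to\cos(\nabla h(u_0)\cdot x/2).
$$
Also $j^2\tau_j(\xi)\to1+i\xi$. Rescaling the Gaussian integral and applying dominated convergence, we obtain $g(\tau_j(\xi))\to e^{-\vartheta(1+i\xi)}$. A second application of dominated convergence shows that (D.5) tends to $\varphi(\vartheta)=1$. This is a contradiction. ∎

### D.2. Proof of Theorem 5.2

Lemma 5.1 provides an index $l$ and a complex point $y_\lambda=(u_0,v)$, $|v|\le1$, with $|b_l(y_\lambda)|>(3/4)^l$. Since $|b_l(y_\lambda)|\le C\lambda2^l$ by (A.3), we have $l\to\infty$. From $z_{l+1}-z_l=2^lb_l$, one of $k=l$ and $k=l+1$ satisfies
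$$
|z_k(y_\lambda)|\ge\tfrac13(3/2)^k.
$$
Take this value as $k(\lambda)$.

On every fixed polydisc, (A.3) with $|\tau-1|\le9/10$ gives $|z_k|\le C(20/9)^k\le3^k$ for small $\lambda$. By Lemma A.1, for each $M$ and each sufficiently large $\rho$, the measure of $\{y\in Q_\rho\mid|z_k(y)|\le M\}$ tends to zero. Thus $|z_k(Y)|\to\infty$ in probability, uniformly for bounded $\mu$.

Next apply (A.3) to $S^c$, with $v-v_s$ in place of $v$. Take $y$ real and bounded, and $|\tau-1|\le1-1/k$. There $N\le(2k)^{m/2}$ and $x_0\ge c/k$. The condition of (A.3) holds because $k=O(L^2)$. Since $(1-1/k)^{-j}\le e$ for $j<k$, Cauchy's estimate gives
$$
w_k=v-v_s+O(\lambda k^{1+m/2})=v-v_s+o(1).
$$
Hence $D_k(Y)\to\infty$ in probability. The selection probability is bounded away from zero, and Lemma 2.1 applies. ∎

### D.3. Proof of Theorem 5.3

Let $u$ and $v$ be real. If $h$ is the Fourier transform of a measure $\nu$ supported in a ball of radius $R$, then $h^i$ is that of the $i$-fold convolution of $\nu$. Hence $E_\tau h^i(u)$ extends to an entire function of $(u,\tau)$, and for real $u$,
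$$
|E_\tau h^i(u)|\le\|\nu\|^ie^{|\tau|i^2R^2/2}\le e^{Bi^2}\qquad(|\tau|\le5),\tag{D.6}
$$
with a constant $B>0$. Expand (A.1) as
$$
\psi=v+f,\qquad f=\sum_{j\ge1}\lambda^jf_j(u,v,\tau),\qquad f_1=E_\tau h.
$$
Each $f_j$ is a polynomial in $v$, $1/\tau$ and $E_\tau h,\dots,E_\tau h^j$.

*Step 1: each $f_j$ is entire in $\tau$.* Differentiate $\bar\Phi(\psi/\sigma)=E_\tau\bar\Phi((v+\lambda h)/\sigma)$ in $v$ and take logarithms. With $X=\lambda vh+\lambda^2h^2/2$, this gives an identity of power series in $\lambda$:
$$
-vf-\tfrac12f^2+\tau\log(1+\partial_vf)
=\tau\log E_\tau e^{-X/\tau}
=\sum_{r\ge1}\frac{(-1)^r\kappa_r}{r!\,\tau^{r-1}}.\tag{D.7}
$$
Here $\kappa_r$ is the $r$th cumulant of $X$ under $E_\tau$. It is entire in $(u,\tau)$, and is a polynomial in $\lambda$ divisible by $\lambda^r$.

The function $\ell=\log E_\tau e^{\theta X}$ satisfies $2\partial_\tau\ell=\Delta_u\ell+\nabla_u\ell\cdot\nabla_u\ell$, with $\ell=\theta X$ at $\tau=0$. Compare coefficients of $\theta^r$ and use induction on $r$. For $r\ge2$, we find that $\kappa_r$ vanishes at $\tau=0$ and that $(2\partial_\tau-\Delta_u)\kappa_r$ is divisible by $\tau^{r-2}$. So $\kappa_r$ is divisible by $\tau^{r-1}$.

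Every coefficient of $\lambda^j$ on the right of (D.7) is therefore entire in $\tau$. If $f_1,\dots,f_{j-1}$ are entire, so is $-vf_j+\tau\partial_vf_j$. If $f_j$ had a pole at $\tau=0$, its leading coefficient would be a nonzero polynomial in $v$ whose product with $v$ vanishes. This is impossible, which completes the induction.

*Step 2: uniform remainder bounds.* For $|\tau-1|\le1/2$, (A.3) and Cauchy's estimate in $\lambda$ give $|f_j|\le\{C(1+|v|)\}^j$.

For $|\tau-1|=3$, write $\Theta(x)=\sum_i\theta_ix^i$, so that $|\theta_i|\le2x_0^{1-i}$. The coefficient $f_j$ is unchanged if $\Xi$ is replaced by $\sum_{i\le j}\theta_i\lambda^iE_\tau h^i$. By (D.6), this sum has modulus at most $2x_0/9$ when $|\lambda|\le x_0e^{-Bj}/10$. Applying $\Theta^{-1}$ and Cauchy's estimate gives $|f_j|\le(1+|v|)^je^{B'j^2}$ for a constant $B'$.

By Step 1, the coefficients in $f_j=\sum_if_{ji}(1-\tau)^i$ therefore satisfy
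$$
|f_{ji}|\le(1+|v|)^j\min\bigl(e^{B'j^2}3^{-i},\,C^j2^i\bigr).
$$
Let $|v|\le2L$. Put $\lambda'=\lambda(1+|v|)\le\lambda^{1/2}$ and $J=\lfloor L/(4B')\rfloor$. Then
$$
\Bigl|z_k-v-\lambda\sum_{i<k}2^if_{1i}\Bigr|
\le3\sum_{j=2}^J\lambda'^{\,j}e^{B'j^2}+4^k\sum_{j>J}(C\lambda')^j.
$$
The terms with $4\le j\le J$ in the first sum are at most $\lambda'^{\,j/2}$, so that sum is $O(\lambda'^{\,2})$. The second term is at most $4^ke^{-c_1L^2}$ for some $c_1>0$. It is $O(\lambda^2)$ for $k\le cL^2$ if $c$ is small enough.

By (D.6) on $|\tau-1|=4$, we have $\sum_{i<k}2^if_{1i}=E_{-1}h+O(2^{-k})$. The same argument applies to $S^c$. With $\varepsilon=\lambda^2+\lambda2^{-k}$, we obtain
$$
\begin{aligned}
z_k&=v+\lambda E_{-1}h(u)+O\bigl(\varepsilon(1+|v|)^2\bigr),\\
w_k&=v-v_s+\lambda s(u)+O\bigl(\varepsilon(1+|v|)^2\bigr),
\end{aligned}\tag{D.8}
$$
uniformly in $u\in\mathbb R^m$, $|v|\le L$ and $1\le k\le cL^2$.

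*Step 3: the rejection probability.* Given (D.8), the calculation follows Lemma 5.2 of TS. Let $\bar\Phi(v_r)=\alpha\bar\Phi(v_s)$, and put
$$
A=\alpha\phi(v_s)/\phi(v_r),\qquad r=(1-A)E_{-1}h+As.
$$
On $|v|\le L$, we have $z_k=v+o(1)$ and $z_k-w_k=v_s+o(1)$. Thus the selective test rejects for $v\ge v_r+1$ and accepts for $v\le v_r-1$. In the remaining range the errors in (D.8) are $O(\varepsilon)$. Within $|v|\le L$, the rejection region therefore lies between the two sets
$$
\{v>v_r-\lambda r(u)\pm C\varepsilon\}.
$$
Both are contained in $S$, since $v_r>v_s$.

At $\mu=(\theta,-\lambda h(\theta))$, the event $|V|>L$ has probability $O(\lambda^2)$. Using $h-E_1r=A(h-E_1s)$, we conclude that
$$
\begin{aligned}
P(p_{\mathrm{SI},k}<\alpha,\,Y\in S\mid\mu)
&=\bar\Phi(v_r)-\lambda\phi(v_r)(h-E_1r)(\theta)+O(\varepsilon)\\
&=\alpha\{\bar\Phi(v_s)-\lambda\phi(v_s)(h-E_1s)(\theta)\}+O(\varepsilon)\\
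&=\alpha P(Y\in S\mid\mu)+O(\varepsilon).
\end{aligned}
$$
Dividing by the selection probability proves the selective case. For $p_{\mathrm{AU},k}$, take $A=0$ and $v_r=\bar\Phi^{-1}(\alpha)$. The first line, without the selection event, then equals $\alpha+O(\varepsilon)$. ∎
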